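# Soft Iterative Action Selection Mixes Rapidly for Concave Value Factorizations of Bounded Rank and Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

ConcaveQ replaces the monotonic mixer of value function factorization by a concave one and selects joint actions one agent at a time, expecting concavity to exclude local traps. On finite action sets this expectation is false. We prove a correct version for Boltzmann updates. Suppose that the first layer of a concave mixer has rank at most $k$ and that each of the $n$ agents has Lipschitz influence at most $\Delta$ on it. At any temperature $\alpha>0$, put $\beta=\max\{1,\Delta/\alpha\}$. Then updating one random agent at a time has relaxation time at most $n\,e^{O(k(\beta+\log k))}$, whatever the depth of the mixer and the number of actions. The dependence on $n$ is optimal. So is the order of the exponent when $n\ge k\ge2$ and $\beta\ge7+\log k$. For fixed $k$, $\beta$ and number of actions, the procedure mixes from every start in $O(n\log^3 n)$ updates, and the entropy-regularized optimality gap of every joint policy is at most $O(\log^2 n)$ times the sum of its single-agent improvements. Without concavity, exponentially many updates can be needed even when $k=1$.

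## Introduction

A value-based method for cooperative multi-agent reinforcement learning (MARL) must search exponentially many joint actions whenever it forms a Bellman target. Monotonic factorization avoids the search, because each agent can maximize its own utility (Rashid et al. 2018). The price is that an agent's preferred action cannot depend on what its teammates do.

Li et al. (2024) proposed concavity as a replacement for monotonicity. Their method, ConcaveQ, combines a concave mixing network, an iterative search that optimizes one agent at a time, and an entropy-regularized objective. They argue that the search reaches the global optimum because local maxima of concave functions are global. However, the search runs on a finite grid, where that argument does not apply. We give a simple mixer on which it never leaves its starting point and loses a constant amount per agent. This leaves open whether concavity helps local action selection at all.

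We show that it does, once the update is matched to the entropy-regularized objective. Let the updating agent sample from its Boltzmann distribution. The only architectural feature we need is already present in ConcaveQ: the utilities enter through a single linear layer. If that layer has bounded rank and each agent has bounded influence, then at every fixed temperature:

1. The Boltzmann joint policy satisfies a Poincaré inequality whose constant does not depend on the number of agents (Theorem 1).
2. Single-agent improvements control the global optimality gap of the regularized objective, up to a factor $O(\log^2 n)$ (Theorem 2).
3. The iterative procedure reaches the regularized optimum from every start in nearly linear time (Corollary 1).

The constants in the last two results also depend on the number of actions. The agents may all be different, and the mixer need not be smooth. The constants grow exponentially with the product of rank, influence and inverse temperature, and we show that this growth is necessary.

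The results concern centralized action selection for a fixed critic. They make no claim about learning the critic or about decentralized execution.

## Background

**Concave Value Decomposition.** Fix the state and the agents' histories. All utilities and network weights may depend on them. Agent $i\in[n]$ has an action set $\mathcal A_i$ of size at most $m$, where $m\ge2$, and a utility $Q_i:\mathcal A_i\to\mathbb R$. The joint value is

$$Q_{tot}(u)=f(Q_1(u_1),\dots,Q_n(u_n)).$$

The mixer $f:\mathbb R^n\to\mathbb R$ has *rank at most* $k\ge1$ if $f(x)$ depends on $x$ only through a linear map of rank at most $k$. In ConcaveQ every later layer is a function of $W_0x+b_0$, so the width of the first layer bounds the rank. We allow $W_0$ to have entries of either sign.

The mixer has *influence at most* $\Delta>0$ if, for every $i$,

$$\operatorname{Lip}_i(f)\cdot(\max Q_i-\min Q_i)\le\Delta .$$

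Here $\operatorname{Lip}_i(f)$ is the Lipschitz constant of $f$ in its $i$-th argument on the box $\prod_j[\min Q_j,\max Q_j]$.

**Soft Action Selection.** A joint policy is a distribution $\rho$ on $\prod_i\mathcal A_i$. Its soft value at temperature $\alpha>0$ is $J(\rho)=\mathbb E_\rho Q_{tot}+\alpha\mathcal H(\rho)$, where $\mathcal H$ is entropy. The maximizer is the Boltzmann policy $\mu(u)\propto e^{Q_{tot}(u)/\alpha}$, and

$$J(\mu)-J(\rho)=\alpha\,\mathrm{KL}(\rho\|\mu).\tag{1}$$

The update $P_i$ resamples $u_i$ from $\mu(\cdot\mid u_{-i})$, using at most $m$ evaluations of the mixer. Among joint policies with the same law of $u_{-i}$ as $\rho$, the policy $\rho P_i$ maximizes $J$.

*Soft iterative action selection* repeatedly applies $P_i$ to a uniformly random agent. Its kernel $P=\frac1n\sum_iP_i$ is also called Glauber dynamics or log-linear learning. Write

$$\mathcal E_\mu(F)=\sum_i\mathbb E_\mu\operatorname{Var}_\mu(F\mid u_{-i}),\qquad \beta=\max\{1,\Delta/\alpha\}.$$

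The inequality $\operatorname{Var}_\mu F\le C\,\mathcal E_\mu(F)$ holds for all $F$ exactly when the relaxation time (inverse spectral gap) of $P$ is at most $Cn$. Taking $F$ to depend on one agent shows that $C\ge1$.

## Related Work

**Value Factorization Approaches.** QPLEX and QFIX enlarge the monotonic class while preserving agreement between local and joint greedy actions (Wang et al. 2021; Baisero et al. 2025). Hu et al. (2026) study whether training an unconstrained mixer restores that agreement. Kang et al. (2022) maximize a non-linear mixer by enumerating its linear pieces, and also propose an iterative method. We analyze single-agent updates for a concave mixer without any such agreement.

If only a near-maximizer is wanted, convex relaxation followed by Shapley–Folkman rounding is a classical alternative (Aubin and Ekeland 1976). It does not analyze local updates or produce the Boltzmann policy.

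**Log-Linear Learning.** For general potential games, Auletta et al. (2012) prove rapid mixing when $\Delta/\alpha\le c/n$ with $c<1$. Borowski and Marden (2015) obtain nearly linear convergence for a modified dynamics with finitely many populations of interchangeable players. Kleer (2021) treats structured congestion games using log-concave polynomials. We keep the standard dynamics, allow arbitrary heterogeneous agents, and permit every fixed value of $\Delta/\alpha$.

**Low-Rank Interactions.** The closest sampling results concern pairwise interactions. Koehler, Lee, and Risteski (2022) design samplers for approximately low-rank Ising models. Anari, Koehler, and Vuong (2024) handle a negative rank-one term in the uniform direction. Mikulincer and Sohn (2025) prove optimal Glauber mixing for one negative rank-one term in any direction, provided its entries are polynomially small in $n$. Guo, Spielman, and Zhang (2026) give a spectral criterion for Ising models and treat antiferromagnetic systems on complete graphs.

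Our theorem covers arbitrary concave functions of $k$ statistics, which have interactions of all orders. It does not subsume those results, since they allow growing influence or a full-rank component. For hard knapsack constraints, Morris and Sinclair (2004) prove polynomial mixing with an exponent that grows with the number of constraints.

**Sources of the Technique.** Applying the Brascamp–Lieb inequality through a moment map is an idea of Klartag (2013, 2014); see also Fathi (2019). Izmestiev (2010) derives related spectral information about graphs of polytopes from mixed volumes. We also use duplicate variables (Ginibre 1970), recursive splitting of entropy (Cesi 2001), Gumbel perturbations (Hazan and Jaakkola 2012), and offset Rademacher bounds (Liang, Rakhlin, and Sridharan 2015). The main new step lifts a $k$-dimensional moment map to a measure on the faces of dimension at most $k$ of the $n$-cube, where rounding changes only a few agents.

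## Characterizing Limitations of Iterative Action Selection

Three examples determine what a general guarantee must assume. All have actions $\{0,1\}$. The first shows that greedy updates do not suffice.

**Proposition 1.** *For every even $n$ there is a concave mixer of rank 2 and influence 3 on which greedy iterative selection, started at the locally greedy actions, never moves. Its value is $0$ and the optimum is $n$.*

*Proof.* Let $Q_i(u_i)=1-u_i$. Let $a$ and $b$ count the ones in the two halves of the team, and put $Q_{tot}=a+b-2|a-b|$. This is a concave function of two linear statistics of the utilities. The start $u=0$ has value $0$, each neighbor has value $-1$, and the all-ones action has value $n$. ∎

Soft updates do not suffice without concavity.

**Proposition 2.** *There is a monotonic mixer of rank 1 and influence 1, with optimum $n/4$, that has the following property at every temperature. From a uniformly random start, soft selection stays at value $0$ for $t$ updates with probability at least $1-(t+1)e^{1-n/8}$.*

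*Proof.* We may assume $n\ge8$. Take $Q_i(u_i)=u_i$ and $Q_{tot}=(\sum_iu_i-3n/4)_+$. Until $\sum_iu_i>3n/4-1$, the chain agrees with the one that resamples by fair coins. The latter is uniform at every time. By Hoeffding's inequality it exceeds this threshold at a given time with probability at most $e^{1-n/8}$. Take a union bound. ∎

Finally, some exponential dependence is unavoidable.

**Proposition 3.** *For $n\ge k\ge2$ and $\beta\ge1$, there is a concave mixer of rank at most $k$ and influence at most 1 whose relaxation time at temperature $1/\beta$ is at least $n\,4^{-k}e^{2k\beta/9}$.*

*Proof.* Extra agents can be given no effect, so it suffices to bound $\operatorname{Var}_\mu F/\mathcal E_\mu(F)$ for $n=k$. Let $Q_i(u_i)=u_i$ and $f(x)=-\frac12\sum_i|x_i-\bar x|$, where $\bar x$ is the mean. An action with $j$ ones has value $-j(k-j)/k$.

Let $\mathcal Z$ be the normalizer of $\mu$ and $F=\operatorname{sign}(j-k/2)$. Then $\operatorname{Var}_\mu F\ge2/\mathcal Z$. An edge of the cube on which $F$ changes has an endpoint of mass at most $e^{-2k\beta/9}/\mathcal Z$, and contributes at most four times this amount to $\mathcal E_\mu(F)$. There are $k2^{k-1}$ edges, so the ratio is at least $e^{2k\beta/9}/(k2^k)$. ∎

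## Method

Throughout this section the mixer is concave, with rank at most $k$ and influence at most $\Delta$. The temperature $\alpha>0$ is arbitrary. We write

$$C=\exp\big(c\,k(\beta+\log k)\big),$$

where $c$ is a sufficiently large absolute constant. Complete proofs are in the Appendix.

### Concave Mixing and the Spectral Gap

**Theorem 1.** *Every function $F$ of the joint action satisfies*

$$\operatorname{Var}_\mu F\le C\,\mathcal E_\mu(F).$$

*Hence soft iterative action selection has relaxation time at most $Cn$. The same constant works if an arbitrary additive term $\sum_ih_i(u_i)$ is added to $Q_{tot}$.*

By Proposition 3, the worst-case relaxation time is therefore $n\,e^{\Theta(k\beta)}$ whenever $n\ge k\ge2$ and $\beta\ge7+\log k$.

**Proof Sketch.**

***Step 1:*** *Symmetrize.* Draw two independent joint actions and reveal each agent's unordered pair of actions. What remains is a sign vector weighted by an even log-concave function of $k$ linear statistics.

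***Step 2:*** *Lift to the faces of the cube.* A moment map in $\mathbb R^k$ produces a log-concave measure in $\mathbb R^{n+k}$, which satisfies the Brascamp–Lieb inequality. Expanding its Jacobian into minors turns that inequality into one on faces of the cube. Minors of order above $k$ vanish.

***Step 3:*** *Round.* At most $k+1$ coordinates are ever fractional, so rounding costs a factor independent of $n$.

### Local and Global Optimality

The next theorem is a quantitative form of the local-to-global principle that motivated concave mixing.

**Theorem 2.** *Put $L=C\,m\log^2(2n)$. Every joint policy $\rho$ satisfies*

$$J(\mu)-J(\rho)\le L\sum_{i=1}^n\big(J(\rho P_i)-J(\rho)\big).$$

**Proof Sketch.** Split the team into random halves. Convex duality shows that, at every joint action, the expected pointwise mutual information between the halves is $O_{k,\beta,m}(\log n)$. Entropy therefore splits between the halves up to an additive error. Theorem 1 absorbs this error, and the resulting costs add over the $\lceil\log_2n\rceil$ levels of splitting.

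### Convergence of Iterative Action Selection

**Corollary 1.** *Let $\rho_t$ be the law after $t$ soft updates from any start. Then*

$$\mathrm{KL}(\rho_t\|\mu)\le n(\beta+\log m)\,e^{-t/(nL)}.$$

*In particular, the mixing time in total variation is $O_{k,\beta,m}(n\log^3(2n))$. If $0<\varepsilon\le1$, $\alpha=\varepsilon\Delta/(2\log m)$ and $t\ge nL\log(3/\varepsilon)$, then*

$$\mathbb E_{\rho_t}Q_{tot}\ge\max_uQ_{tot}(u)-\varepsilon n\Delta .$$

Thus, for fixed $k,m,\varepsilon$, a total of $O(n\log^2n)$ soft updates loses at most $\varepsilon\Delta$ per agent. In Proposition 1, any number of greedy updates loses $\Delta/3$ per agent.

ConcaveQ visits agents in a fixed order. For that schedule we obtain a weaker, polynomial guarantee.

**Corollary 2.** *Every $F$ satisfies $\operatorname{Var}_\mu(P_n\cdots P_1F)\le\big(1-\frac1{Cn^2}\big)\operatorname{Var}_\mu F$, and the same holds for every ordering of the agents.*

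## Conclusions

Concavity does not make greedy iterative action selection correct. For bounded rank and influence, it does make soft selection mix rapidly at every fixed temperature, with a relaxation time of the same order in $n$ as for independent agents. We do not know whether the factor $\log^2(2n)$ in Theorem 2 can be removed, or whether a fixed update order always achieves nearly linear time.

# Appendix

## Organization of the Appendix

Section A.1 sets up a normal form and states the results we quote. Section A.2 proves Theorem 1, Section A.3 proves Theorem 2, and Section A.4 proves the corollaries.

## A.1 Preliminaries

**Normal form.** We may assume that

$$\mu(u)\propto e^{g(Z(u))},\qquad Z(u)=\sum_i\phi_i(u_i),\qquad\|\phi_i(a)-\phi_i(a')\|\le\beta,\tag{2}$$

where $\|\cdot\|$ is a norm on $\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R$ is concave and 1-Lipschitz for this norm.

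To see this, translate the utilities so that $\min Q_i=0$. Write $f(x)/\alpha=g_0(Wx)$ with $g_0$ concave, and let $\phi_i(a)=Q_i(a)We_i$. Restrict $g_0$ to the span of the vectors $\phi_i(a)$, which can only lower $k$. If the span is zero, take $k=1$, $g=0$ and $\phi_i=0$. Otherwise

$$\Theta=\{\theta:\ |\theta\cdot(\phi_i(a)-\phi_i(a'))|\le\beta\ \text{ for all }i,a,a'\}$$

is a symmetric convex body, and we set $\|z\|=\max_{\theta\in\Theta}\theta\cdot z$.

For $x$ in the relative interior of the utility box, the influence bound puts every supergradient of $g_0$ at $Wx$ in $\Theta$. Let $g$ be the infimum of the corresponding supporting affine functions. It is finite, concave and 1-Lipschitz. By continuity it equals $g_0$ on the image of the whole box.

The form (2) is preserved by conditioning on some agents' actions, since this only translates $g$.

**Quoted results.** We write $|\cdot|$ for the Euclidean norm, and $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$ for $\varphi\ge0$.

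**(F1) Moment maps.** Let $K\subset\mathbb R^k$ be an open ellipsoid. Let $q$ be smooth on $\mathbb R^k$ with $\nabla^2q\succeq I$, and suppose that $e^{-q}\mathbf 1_K$ is a probability density of mean zero. Then there is a smooth convex $\psi$ on $\mathbb R^k$ such that $\nabla\psi$ is a diffeomorphism onto $K$ and

$$e^{-q(\nabla\psi)}\det\nabla^2\psi=e^{-\psi},\qquad0\prec\nabla^2\psi\preceq I .$$

For existence and smoothness see Berman and Berndtsson (2013) and Klartag (2014, Section 1). For the Hessian bound see Klartag (2014, Proposition 3.1 and Remark 3.5) and Fathi (2019, Corollary 2.4).

We need the constant 1, so we recall why it holds. Klartag's Proposition 3.1 gives $\ell=\sup\|\nabla^2\psi\|_{op}<\infty$. The map $\nabla\psi$ is the optimal transport from $e^{-\psi}$, whose potential has Hessian at most $\ell I$, to a 1-strongly log-concave measure. The contraction theorem (Caffarelli 2000; see Kolesnikov 2011) makes this map $\sqrt\ell$-Lipschitz. Hence $\ell\le\sqrt\ell$.

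**(F2) Brascamp–Lieb (1976).** If $\psi$ is smooth on $\mathbb R^d$ with $\nabla^2\psi\succ0$ and $\int e^{-\psi}<\infty$, then bounded smooth functions satisfy $\operatorname{Var}G\le\mathbb E[\nabla G^\top(\nabla^2\psi)^{-1}\nabla G]$ under the normalized density $e^{-\psi}$.

**(F3) Rothaus (1985).** On a finite probability space, $\operatorname{Ent}F^2\le\operatorname{Ent}(F-\mathbb EF)^2+2\operatorname{Var}F$.

## A.2 Proof of Theorem 1

For a differentiable function $\Xi$, write $e_\Xi(y)=\exp(\Xi(y)-y\cdot\nabla\Xi(y))$. Note that $e_{\Xi+\Xi'}=e_\Xi e_{\Xi'}$.

**Lemma 1.** *Let $w>0$ be smooth, even and log-concave on $\mathbb R^k$. Let $\Gamma\succ0$, and let $K$ be a centered open ellipsoid. There is a smooth convex $U$ on $K$, with $|\nabla U|\to\infty$ at $\partial K$, such that*

$$e_U\det(I+\Gamma\nabla^2U)=w\quad\text{on }K.\tag{3}$$

*Proof.* The substitution $z=\Gamma^{1/2}z'$ reduces the claim to $\Gamma=I$. Apply (F1) to $q(z)=-\log w(z)+|z|^2/2+\text{const}$. The density is even, so it has mean zero.

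Let $\Psi$ be the Legendre transform of $\psi$. Then $\nabla\Psi:K\to\mathbb R^k$ is a diffeomorphism, $\nabla^2\Psi\succeq I$, and $e_\Psi\det\nabla^2\Psi=e^{-q}$. Thus $U=\Psi-|z|^2/2$ is convex and its gradient diverges at $\partial K$. Since $e_\Psi=e_Ue^{-|z|^2/2}$, equation (3) holds after adding a constant to $U$. ∎

**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Let $\Xi$ be smooth on $\Omega$, with $\nabla^2\Xi\succ0$, $|\nabla\Xi|\to\infty$ at $\partial\Omega$, and $\int_\Omega e_\Xi\det\nabla^2\Xi<\infty$. For bounded smooth $G$,*

$$\min_{a\in\mathbb R}\int_\Omega(G-a)^2e_\Xi\det\nabla^2\Xi\le\int_\Omega\nabla G^\top\operatorname{adj}(\nabla^2\Xi)\nabla G\;e_\Xi,$$

*where $\operatorname{adj}$ is the adjugate.*

*Proof.* The map $\nabla\Xi$ is an injective, proper local diffeomorphism, so it is a diffeomorphism onto $\mathbb R^d$. Its inverse is $\nabla\Xi^*$, where $\Xi^*$ is the Legendre transform. Apply (F2) to $\Xi^*$ and $G\circ\nabla\Xi^*$. Then change variables, using $e^{-\Xi^*(\nabla\Xi)}=e_\Xi$ and $\nabla^2\Xi^*(\nabla\Xi)=(\nabla^2\Xi)^{-1}$. ∎

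The next lemma is the core of the argument.

**Lemma 3.** *Let $\log w$ be even, concave and 1-Lipschitz on $(\mathbb R^k,\|\cdot\|)$. Let $V$ be a $k\times n$ matrix whose columns have norm at most $\beta$, where $\beta\ge1$. The measure $\nu(\sigma)\propto w(V\sigma)$ on $\{\pm1\}^n$ satisfies $\operatorname{Var}_\nu F\le C_0\,\mathcal E_\nu(F)$, with*

$$C_0=9(k+1)(10k^3\beta^2)^k\,e^{2(k+2)\beta+5}.$$

*Proof.* By mollifying $\log w$ with an even kernel, we may assume that it is smooth. By John's theorem, choose coordinates in which $|z|/\sqrt k\le\|z\|\le|z|$.

Let $K$ be a centered open Euclidean ball containing the Euclidean unit ball around every $V\sigma$. Take $U$ from Lemma 1 with $\Gamma=I+VV^\top$. Put $\gamma(y)=e^{-|y|^2/2}$.

***Step 1:*** *Decompose the weight into minors.* For $z\in K$ define

$$H=\nabla^2U(z),\qquad A=V^\top(I+H)^{-1}HV.$$

Since $U$ is convex, $A$ is positive semidefinite. Its rank is at most $k$. For $B\subseteq[n]$, let $A_B$ be the principal submatrix, with $\det A_\emptyset=1$. Set

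$$\omega_B(z)=e_U(z)\det(I+H)\det A_B,\qquad\kappa_B(y)=\int_K\omega_B(z)\gamma(z-y)\,dz.$$

Then $\omega_B\ge0$, and $\omega_B=0$ when $|B|>k$. The identity $\sum_B\det A_B=\det(I+A)$, Sylvester's identity and (3) give

$$\sum_B\omega_B=e_U\det(I+H+HVV^\top)=w\quad\text{on }K.\tag{4}$$

In particular each $\kappa_B$ is finite and continuous.

***Step 2:*** *Prove an inequality on faces.* Let $\lambda_B$ be the product probability measure under which $x_j$ is uniform on $[-1,1]$ for $j\in B$ and uniform on $\{\pm1\}$ for $j\notin B$. We claim that every smooth $G$ on $[-1,1]^n$ satisfies

$$\min_a\sum_B\int(G-a)^2\kappa_B(Vx)\,d\lambda_B\le(k+1)\sum_i\sum_{B\not\ni i}\int(\partial_iG)^2\kappa_B(Vx)\,d\lambda_{B\cup\{i\}}.\tag{5}$$

Let $\pi$ be a smooth, positive, even probability density on $[-1,1]$, and put $r(t)=\int_t^1s\pi(s)\,ds$. This function is even, positive on $(-1,1)$, and zero at the endpoints. Define an even function $b$ by

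$$b''=\pi/r,\qquad b'(0)=0,\qquad b(0)=\log r(0).$$

Since $(b-tb')'=r'/r$, we have $e_b=r$ and $e_bb''=\pi$. For $t>0$ we also have $b'(t)\ge\int_0^tsb''(s)\,ds=\log(r(0)/r(t))$, so $b'$ diverges at the endpoints.

On $\Omega=(-1,1)^n\times K$ consider

$$\Xi(x,z)=\sum_jb(x_j)+\tfrac12|z-Vx|^2+U(z).$$

Its gradient diverges at $\partial\Omega$. With $D=\operatorname{diag}(b''(x_j))$,

$$e_\Xi=e_U(z)\,\gamma(z-Vx)\prod_jr(x_j),\qquad\nabla^2\Xi=\begin{pmatrix}D+V^\top V&-V^\top\\-V&I+H\end{pmatrix}.$$

The Schur complement of $I+H$ is $D+A\succ0$. Hence $\nabla^2\Xi\succ0$, its determinant is $\det(I+H)\det(D+A)$, and the upper left block of its adjugate is $\det(I+H)\operatorname{adj}(D+A)$.

Expanding in principal minors gives

$$\det(D+A)=\sum_B\det A_B\prod_{j\notin B}D_{jj}.\tag{6}$$

For $p\in\mathbb R^n$, apply the same expansion to $A+pp^\top$ and subtract (6). This gives

$$p^\top\operatorname{adj}(D+A)p=\sum_{B\ne\emptyset}p_B^\top\operatorname{adj}(A_B)p_B\prod_{j\notin B}D_{jj}.\tag{7}$$

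The matrix $\operatorname{adj}(A_B)$ vanishes when $|B|>k+1$. It is positive semidefinite, so it is at most $|B|$ times its diagonal. Therefore

$$p_B^\top\operatorname{adj}(A_B)p_B\le(k+1)\sum_{i\in B}p_i^2\det A_{B\setminus\{i\}}.\tag{8}$$

Equations (4) and (6) verify the integrability condition of Lemma 2. Apply that lemma to $G(x)$, insert (6)–(8), and integrate out $z$. The result is (5) with each $\lambda_B$ replaced by

$$\prod_{j\in B}r(x_j)\prod_{j\notin B}\pi(x_j)\,dx.$$

Now let $\pi$ converge weakly to the uniform measure on $\{\pm1\}$. Then $0\le r\le1/2$ and $r\to1/2$ on $(-1,1)$, so these measures converge weakly to $\lambda_B$. The integrands are continuous and do not depend on $\pi$. On the left we minimize a quadratic in $a$ whose coefficients converge, with positive limiting leading coefficient. This proves (5).

***Step 3:*** *Compare nearby weights.* Let $\mathrm{v}_k$ be the volume of the Euclidean unit ball, and put $R=2(k+1)\beta$. For $y=V\sigma$, equation (4) and the Lipschitz bound give

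$$\sum_B\inf_{|s|\le1}\kappa_B(y+s)\ge e^{-2}\int_{|t|\le1}w(y+t)\,dt\ge e^{-3}\,\mathrm{v}_k\,w(y).\tag{9}$$

For an upper bound, let $d(t)$ be the Euclidean distance from $t$ to $\{s:\|s\|\le R\}$. Then $\|t\|\le R+d(t)$ and $d(t)\ge(|t|-\sqrt kR)_+$. Using (4) and $d-d^2/2\le2-d$,

$$\begin{aligned}\sum_B\sup_{\|s\|\le R}\kappa_B(y+s)&\le\int w(y+t)e^{-d(t)^2/2}\,dt\\&\le e^{R+2}w(y)\int e^{-(|t|-\sqrt kR)_+}\,dt\\&\le e^{R+2}(5k^{3/2}\beta)^k\,\mathrm{v}_k\,w(y).\end{aligned}\tag{10}$$

For the last step, the integral equals $\mathrm{v}_k\int_0^\infty(\sqrt kR+s)^ke^{-s}ds$. This is at most $\mathrm{v}_k(\sqrt kR+k)^k$, because $j!\le k^j$ for $j\le k$.

***Step 4:*** *Round to vertices.* Choose a smooth odd $\chi:[-1,1]\to[-1,1]$ with $|\chi'|\le3$ and $\chi=1$ on $[1/2,1]$. Given $x$, draw independent signs $\sigma_j$ with means $\chi(x_j)$, and define $G(x)=\mathbb E[F(\sigma)\mid x]$.

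Put $\epsilon=1/(2k^{3/2}\beta)$. The corners $\{x:\max_j|x_j-\sigma_j|\le\epsilon\}$ are disjoint, and $G=F(\sigma)$ on the corner at $\sigma$. If $|B|\le k$, this corner has $\lambda_B$-mass at least $2^{-n}\epsilon^k$, and $|Vx-V\sigma|\le1$ holds there $\lambda_B$-almost everywhere. By (9), the left side of (5) is at least

$$2^{-n}\epsilon^ke^{-3}\,\mathrm{v}_k\min_a\sum_\sigma w(V\sigma)(F(\sigma)-a)^2.$$

Let $\partial_iF$ be half the difference between the values of $F$ at $\sigma_i=1$ and $\sigma_i=-1$. Jensen's inequality gives $(\partial_iG)^2\le9\,\mathbb E[(\partial_iF)^2\mid x]$.

If $x\sim\lambda_{B\cup\{i\}}$, the rounded vector $\sigma$ is uniform and agrees with $x$ outside $B\cup\{i\}$. Thus $\|Vx-V\sigma\|\le R$ when $|B|\le k$. By (10), the right side of (5) is at most

$$9(k+1)\,2^{-n}e^{R+2}(5k^{3/2}\beta)^k\,\mathrm{v}_k\sum_\sigma w(V\sigma)\sum_i(\partial_iF)^2.$$

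Finally, the conditional log-odds of $\sigma_i$ under $\nu$ lie in $[-2\beta,2\beta]$. Hence

$$\operatorname{Var}_\nu(F\mid\sigma_{-i})\ge(\partial_iF)^2/\cosh^2\beta\ge e^{-2\beta}(\partial_iF)^2.$$

Combining the last three displays proves the lemma. ∎

**Proof of Theorem 1.** Let $X,Y$ be independent with law $\mu$, and let $\mathcal P$ record the unordered pairs $\{X_i,Y_i\}=\{a_i,a_i'\}$. For each $i$ with $a_i\ne a_i'$, set $\sigma_i=1$ if $X_i=a_i$ and $\sigma_i=-1$ otherwise. Let $V$ have the columns $\phi_i(a_i)-\phi_i(a_i')$ for these agents.

Given $\mathcal P$, there is a fixed $z_0$ with $Z(X)=z_0+V\sigma/2$ and $Z(Y)=z_0-V\sigma/2$. The conditional law of $\sigma$ is therefore proportional to $w(V\sigma)$, where

$$\log w(z)=g(z_0+z/2)+g(z_0-z/2).$$

This function is even, concave and 1-Lipschitz. An additive term $\sum_ih_i(u_i)$ in $Q_{tot}$ does not change the conditional law, because $h_i(X_i)+h_i(Y_i)$ is determined by $\mathcal P$.

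By symmetry, $F(X)$ and $F(Y)$ have the same law given $\mathcal P$. Lemma 3 now gives

$$\begin{aligned}\operatorname{Var}_\mu F=\tfrac12\mathbb E(F(X)-F(Y))^2&\le2\,\mathbb E\operatorname{Var}(F(X)\mid\mathcal P)\\&\le2C_0\sum_i\mathbb E\operatorname{Var}(F(X)\mid\mathcal P,X_{-i})\le2C_0\,\mathcal E_\mu(F).\end{aligned}$$

The last step holds because extra conditioning decreases expected variance. Since $\log(2C_0)=O(k(\beta+\log k))$, the theorem follows. ∎

## A.3 Proof of Theorem 2

We work with any measure of the form (2). Let $\Theta$ be the unit ball of the dual norm $\|\cdot\|_*$, and put $g^\circ(\theta)=\sup_z\{g(z)-\theta\cdot z\}$. This function is convex, lower semicontinuous and infinite outside $\Theta$, and

$$g(z)=\min_{\theta\in\Theta}\{g^\circ(\theta)+\theta\cdot z\}.\tag{11}$$

Define $\Lambda_i(\theta)=\log\sum_ae^{\theta\cdot\phi_i(a)}$ and $p_i^\theta(a)=e^{\theta\cdot\phi_i(a)-\Lambda_i(\theta)}$. For $\theta,\theta'\in\Theta$,

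$$p_i^\theta(a)\ge p_0:=e^{-\beta}/m,\qquad|\log p_i^\theta(a)-\log p_i^{\theta'}(a)|\le\beta\|\theta-\theta'\|_*.\tag{12}$$

Fix a net $\mathcal N\subset\Theta$ of mesh $1/(2\beta n)$ in the dual norm. By the volume bound we may take $|\mathcal N|\le N:=(6\beta n)^k$.

For $S\subseteq[n]$, let $Z_S$ and $\Lambda_S$ be the corresponding sums over $S$, and let $p_S^\theta=\prod_{i\in S}p_i^\theta$. Put

$$\Phi_S(y)=\log\sum_{u_S}e^{g(y+Z_S(u))},\qquad\bar\Phi_S(y)=\min_{\theta\in\Theta}\{g^\circ(\theta)+\theta\cdot y+\Lambda_S(\theta)\}.$$

**Lemma 4.** *For all $S$ and $y$, we have $\bar\Phi_S(y)-d_n\le\Phi_S(y)\le\bar\Phi_S(y)$, where $d_n=O(\beta\log N)$.*

*Proof.* The upper bound follows from (11).

For the lower bound, draw independent standard Gumbel variables $\xi_i(a)$ for $i\in S$. Give action $a$ the score $\xi_i(a)+\theta\cdot\phi_i(a)$. For fixed $\theta$, the vector $u^\theta$ of highest-scoring actions has law $p_S^\theta$.

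Call agent $i$ *undecided at $\theta$* if its winning margin is at most $\tau=1/(2n)$. An action of probability $p$ wins by more than $\tau$ with probability $e^{-\tau}p/(e^{-\tau}p+1-p)\ge e^{-\tau}p$. So agents are undecided independently, each with probability at most $\tau$.

Put $\ell=\lceil\log_2(2N)\rceil$. With probability at least $1-N(n\tau)^\ell\ge1/2$, every point of $\mathcal N$ has fewer than $\ell$ undecided agents. On this event, let $\theta^*$ minimize

$$g^\circ(\theta)+\theta\cdot y+\sum_{i\in S}\max_a\{\xi_i(a)+\theta\cdot\phi_i(a)\}.$$

By the subdifferential sum rule and (11), there is $z=\sum_{i\in S}z_i$ with

$$g(y+z)=g^\circ(\theta^*)+\theta^*\cdot(y+z),$$

where each $z_i$ is a convex combination of the vectors $\phi_i(a)$ for the winners $a$ at $\theta^*$.

Let $\theta\in\mathcal N$ be nearest to $\theta^*$, and let $u=u^\theta$. Passing from $\theta$ to $\theta^*$ changes each score difference by at most $\tau$. So $z_i=\phi_i(u_i)$ unless $i$ is undecided at $\theta$, and $\|z-Z_S(u)\|\le\ell\beta$. Using the Lipschitz bound and then (12),

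$$\begin{aligned}g(y+Z_S(u))&\ge g^\circ(\theta^*)+\theta^*\cdot(y+Z_S(u))-2\ell\beta\\&\ge\bar\Phi_S(y)+\log p_S^{\theta}(u)-2\ell\beta-\tfrac12.\end{aligned}$$

Hence, for some fixed $\theta\in\mathcal N$, the inequality between the first and last expressions holds on a set of $u$ of $p_S^\theta$-probability at least $1/(2N)$. Exponentiating and summing over this set proves the lemma with $d_n=2\ell\beta+\frac12+\log(2N)$. ∎

For $T=[n]\setminus S$, let $\mu_S,\mu_T$ be the marginals and put

$$\iota_S(u)=\log\frac{\mu(u)}{\mu_S(u_S)\mu_T(u_T)}.$$

**Lemma 5.** *Let $n\ge2$ and let $S$ be a uniformly random set of $\lfloor n/2\rfloor$ agents. For every joint action $u$,*

$$\mathbb E_S\,\iota_S(u)\le D_n:=2d_n+1+\frac2{p_0}\log\big((n+1)N^2\big).$$

*In particular $D_n=O(me^\beta k\log(2\beta n))$.*

*Proof.* ***Step 1:*** *Use concavity.* Omitting the argument $u$,

$$\iota_S=g(Z)+\Phi_{[n]}(0)-\Phi_S(Z_T)-\Phi_T(Z_S).$$

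Let $\theta_+$ and $\theta_-$ attain $\bar\Phi_S(Z_T)$ and $\bar\Phi_T(Z_S)$, and let $\theta_0$ be their midpoint. Bound the first two terms from above by evaluating (11) and $\bar\Phi_{[n]}(0)$ at $\theta_0$. Bound the other two by Lemma 4.

The terms involving $g^\circ$ total $2g^\circ(\theta_0)-g^\circ(\theta_+)-g^\circ(\theta_-)\le0$. Collecting the remaining terms by agent gives $\iota_S\le2d_n+Y_S(\theta_+,\theta_-)$, where

$$Y_S(\theta_+,\theta_-)=\sum_{i\in S}\log\frac{p_i^{\theta_+}(u_i)}{p_i^{\theta_0}(u_i)}+\sum_{i\in T}\log\frac{p_i^{\theta_-}(u_i)}{p_i^{\theta_0}(u_i)}.$$

By (12), moving $\theta_+$ and $\theta_-$ to the net changes $Y_S$ by at most 1. Thus

$$\iota_S\le2d_n+1+\max_{\mathcal N\times\mathcal N}Y_S.$$

***Step 2:*** *Average over the split.* Fix net points $\theta_\pm=\theta_0\pm\eta$. Let $r_i$ be the difference between the largest and smallest values of $\eta\cdot\phi_i$. Put $q_i(t)=\log p_i^{\theta_0+t\eta}(u_i)$ for $|t|\le1$.

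Then $|q_i'(0)|\le r_i$. Also $-q_i''(t)$ is the variance of $\eta\cdot\phi_i$ under $p_i^{\theta_0+t\eta}$, which is at least $p_0r_i^2/2$ by (12). With $\epsilon_i=1$ on $S$ and $\epsilon_i=-1$ on $T$, Taylor's theorem gives

$$Y_S\le\sum_i\big(\epsilon_iq_i'(0)-p_0r_i^2/4\big).$$

For independent uniform signs, $\cosh x\le e^{x^2/2}$ now gives $\mathbb E\,e^{p_0Y_S/2}\le1$. The event $|S|=\lfloor n/2\rfloor$ has probability at least $1/(n+1)$. Conditioning on it and summing over the net,

$$\mathbb E_S\exp\Big(\frac{p_0}2\max_{\mathcal N\times\mathcal N}Y_S\Big)\le(n+1)N^2.$$

Jensen's inequality completes the proof. ∎

**Proof of Theorem 2.** Fix $k,\beta,m$. Let $L_n$ be the least constant such that $\operatorname{Ent}_\mu F^2\le L_n\mathcal E_\mu(F)$ for all $F$ and all measures (2) with at most $n$ agents.

For one agent, $\min\mu\ge p_0$ gives $\operatorname{Ent}F^2\le\log(1/p_0)\,\mathbb EF^2$. By (F3), $L_1\le\beta+\log m+2$.

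For $n\ge2$, normalize $\mathbb E_\mu F^2=1$ and put $\rho=F^2\mu$. The chain rule gives

$$\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\rho_S\|\mu_S)+\mathbb E_\mu\operatorname{Ent}(F^2\mid u_S),$$

and likewise for $T$. Nonnegativity of mutual information gives

$$\mathrm{KL}(\rho_S\|\mu_S)+\mathrm{KL}(\rho_T\|\mu_T)\le\mathrm{KL}(\rho\|\mu_S\otimes\mu_T)=\mathrm{KL}(\rho\|\mu)+\mathbb E_\rho\iota_S.$$

Together these imply

$$\operatorname{Ent}_\mu F^2\le\mathbb E_\mu\operatorname{Ent}(F^2\mid u_S)+\mathbb E_\mu\operatorname{Ent}(F^2\mid u_T)+\mathbb E_\rho\iota_S.$$

Both conditional measures have the form (2), and each agent is free in exactly one of them. The first two terms therefore total at most $L_{\lceil n/2\rceil}\mathcal E_\mu(F)$. Average over $S$, apply Lemma 5, and undo the normalization:

$$\operatorname{Ent}_\mu F^2\le L_{\lceil n/2\rceil}\mathcal E_\mu(F)+D_n\,\mathbb E_\mu F^2.$$

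Apply this to $F-\mathbb E_\mu F$. Then use (F3) and the bound $\operatorname{Var}_\mu F\le2C_0\mathcal E_\mu(F)$, which Section A.2 proved for every measure (2). Since $D_n$ and $L_n$ are nondecreasing,

$$L_n\le L_{\lceil n/2\rceil}+2C_0(D_n+2).$$

Iterating gives

$$L_n\le L_1+2C_0(D_n+2)\lceil\log_2n\rceil\le C\,m\log^2(2n)=L,$$

provided $c$ is large enough.

Now let $\rho$ be any joint policy and put $\varphi=\rho/\mu$. On any probability space, $\operatorname{Var}\sqrt\varphi\le\operatorname{Ent}\varphi$. Indeed, after normalizing $\mathbb E\varphi=1$, Jensen's inequality gives $\operatorname{Ent}\varphi\ge-2\log\mathbb E\sqrt\varphi\ge1-(\mathbb E\sqrt\varphi)^2$. Applying this conditionally,

$$\mathrm{KL}(\rho\|\mu)\le L\sum_i\mathbb E_\mu\operatorname{Ent}(\varphi\mid u_{-i})=L\sum_i\big(\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\rho P_i\|\mu)\big).\tag{13}$$

Multiply by $\alpha$ and use (1). ∎

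## A.4 Proof of the Corollaries

**Proof of Corollary 1.** Convexity of relative entropy and (13) give

$$\mathrm{KL}(\rho P\|\mu)\le\frac1n\sum_i\mathrm{KL}(\rho P_i\|\mu)\le\Big(1-\frac1{nL}\Big)\mathrm{KL}(\rho\|\mu).$$

The initial divergence is at most $\log(1/\min\mu)\le n(\beta+\log m)$. This proves the first bound, and Pinsker's inequality gives the mixing time.

For the last claim, use $J(\mu)\ge\max Q_{tot}$ and $\mathcal H(\rho_t)\le n\log m$. By (1),

$$\max Q_{tot}-\mathbb E_{\rho_t}Q_{tot}\le\alpha n\log m+\alpha\,\mathrm{KL}(\rho_t\|\mu).$$

For the stated $\alpha$ we have $\alpha\beta=\Delta$. The right side is therefore at most $\frac12\varepsilon n\Delta+\frac32n\Delta\,e^{-t/(nL)}\le\varepsilon n\Delta$. ∎

**Proof of Corollary 2.** We use a standard argument for the orthogonal projections $P_i$ on $L^2(\mu)$. Assume $\mathbb E_\mu F=0$. Put $F_0=F$, $F_j=P_jF_{j-1}$ and $s_j=\|F_j-F_{j-1}\|_2$. Then $\sum_js_j^2=\|F\|_2^2-\|F_n\|_2^2$.

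Since $F_i$ lies in the range of $P_i$, we have $\|F-P_iF\|_2\le\|F-F_i\|_2\le\sum_js_j$. Theorem 1 and the Cauchy–Schwarz inequality give

$$\|F\|_2^2\le C\sum_i\|F-P_iF\|_2^2\le Cn^2\big(\|F\|_2^2-\|F_n\|_2^2\big).$$

Rearranging proves the claim. ∎
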